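# Least Squares on Bandit Logs with SGD and Nearly Linear Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a two-armed contextual bandit with i.i.d. contexts and a linear reward model in dimension $d$, under boundedness and moment conditions. The actions may come from any adaptive policy, which need not explore or converge. Suppose that the final Gram matrix is well conditioned and that the known horizon $T$ is at least $d$ times a power of $\log T$. We give a one-pass SGD algorithm that stores $d\,\mathrm{polylog}\,T$ numbers and attains the rate $\sqrt{d/T}$ up to logarithmic factors, with no knowledge of the policy. If each round's decision rule can be saved in $O(d)$ numbers, a second version reproduces the least squares estimator up to $o_p(\sqrt{d/T})$. For homoscedastic noise with bounded fourth moment it also reproduces the Wald intervals, for every coordinate when $d$ is fixed and for a random coordinate when $d$ grows. The algorithm uses the features of actions that were not taken. Without those features, or without identically distributed contexts, even consistency can require order $d^2$ bits.

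## 1 Set-up

Let the Q-function be linear in a known feature map $\phi$ with values in $\mathbb R^d$:

$$Y_t=\mu(X_t,A_t)+\xi_t,\qquad \mu(x,a)=\phi(x,a)^\top\beta_0,\qquad A_t\in\{0,1\}. \tag{1.1}$$

Given the history $\mathcal F_{t-1}$ and the context $X_t$, action $a$ is taken with probability $\pi_t(X_t,a)$. The rule $\pi_t$ is any $\mathcal F_{t-1}$-measurable function, and it may take the values 0 and 1. Write $W_t=(X_t,A_t)$ and $\phi_t=\phi(W_t)$. The least squares estimator is

$$\hat\beta^{\rm LS}=G^{-1}\,\frac1T\sum_{t=1}^T\phi_tY_t,\qquad G=\frac1T\sum_{t=1}^T\phi_t\phi_t^\top. \tag{1.2}$$

Its accuracy depends on the policy through the cumulative design (Lai and Wei, 1982). However, it stores a $d\times d$ matrix. We ask whether SGD can do as well without that matrix.

Chen (2019) considers two objectives for SGD. The first is the expected loss under a fixed policy. The second is the limit of the time-averaged loss

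$$L_T(\beta)=\frac1T\sum_{t=1}^T\mathbb E\Big[\tfrac12(Y_t-\phi_t^\top\beta)^2\,\Big|\,\mathcal F_{t-1}\Big], \tag{1.3}$$

whose sample version least squares minimizes. The current gradient is not conditionally unbiased for this second objective, so the theory of Polyak and Juditsky (1992) does not apply. Chen's note ends at that obstacle.

Later work has concentrated on settings where the obstacle disappears.

- Chen, Lu and Song (2021) use the first objective with inverse probability weights. They need an exploration rate with a limit $\varepsilon>0$, and their variance is of order $1/\varepsilon$. (The covariance in the note lacks this factor because the weights are not squared there.)
- Chang et al. (2022) remove the inflation by using other weights, for policies that settle to a limit.
- Shen, Zhang and Zhou (2026) allow dependent data and, for their own policy, vanishing exploration. Their regression bounds require a well-conditioned conditional covariance at every round.

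Policies need not behave this way. Guo and Xu (2025) exhibit standard algorithms that fail to converge when their working model is wrong. A staged rollout can have a singular design at every round and a good design overall. On such a log, weighted SGD is inconsistent for every choice of weights and step sizes (Example 2). For general streams, Dagan, Kur and Shamir (2019) show that regression needs quadratic memory.

We show that a bandit log is easier than a general stream. Let $\mathcal P$ be the law of $(X,A)$ when $A$ is an independent fair coin, and write $\int h$ for $\int h\,d\mathcal P$. Given $\mathcal F_{t-1}$, the pair $W_t$ has density $2\pi_t$ with respect to $\mathcal P$. We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $C$ for absolute constants.

**A1.** *$X_t$ is independent of $\mathcal F_{t-1}$ and has a fixed, unknown law. Moreover $|\phi|^2\le d$, and $\int(v^\top\phi)^4\le1$ for every unit vector $v$.*

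**A2.** *$|\beta_0|\le1$, $\mathbb E(\xi_t\mid\mathcal F_{t-1},W_t)=0$ and $\mathbb E(\xi_t^2\mid\mathcal F_{t-1},W_t)\le1$.*

Other constants in A1 and A2 can be absorbed by rescaling. The next condition is used only for the second version of the algorithm.

**A3.** *At round $t$ the estimator may copy a description of $\pi_t$ consisting of $D$ numbers, from which $\pi_t$ can be evaluated in $O(D)$ operations.*

All guarantees are on the event $\{G\succeq\lambda I\}$, the sample form of strong convexity of $L_T$. Under A1 and A2, Theorem 1 gives the rate $\sqrt{d/T}$ up to logarithmic factors. With A3 added, Theorem 2 recovers $\hat\beta^{\rm LS}$ itself, and Theorem 3 recovers its standard errors under further conditions. To my knowledge, no earlier one-pass estimator with subquadratic memory was known even to be consistent in this generality.

### 1.1 The algorithm

Fix an integer $m\ge4$, which controls accuracy, and put

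$$B=\lceil m\log(1+T)\rceil,\qquad n=\Big\lfloor\frac{T}{B+1}\Big\rfloor,\qquad T_0=Bn,\qquad \tau=\frac dT,\qquad k=B^5 .$$

**We assume throughout that $T\ge dB^8$.** Then

$$n\ge \frac{T}{2B},\qquad n\le T-T_0\le 2n,\qquad \frac{T-T_0}{T}\le\frac2m. \tag{1.4}$$

For $0\le i<B$, block $i$ consists of rounds $in+1,\dots,(i+1)n$. Let $i(t)$ be the block containing $t$. The estimator does not choose the actions, and its random draws are independent of the log and of each other.

At each round, toss a fair coin $A'_t$ and set

$$Z_t=(X_t,A'_t),\qquad \delta_t=I\{A'_t=A_t\}.$$

The $Z_t$ are i.i.d. with law $\mathcal P$, whatever the policy does. The reward at $Z_t$ is observed when $\delta_t=1$, and we impute it otherwise.

Block $i$ comes with a partition of the pairs $z=(x,a)$ into *strata*. Given responses $(y_t)$ in that block, define a function $\mathcal R_i(y_t)$ as follows. For each stratum $K$, start at $b=0$ and run

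$$b\leftarrow b+d^{-1}I\{Z_t\in K\}\,\phi(Z_t)\big(y_t-\phi(Z_t)^\top b\big). \tag{1.5}$$

Let $\bar b_K$ be the average of the $n$ values of $b$ held just before the updates. On $K$, the function $\mathcal R_i(y_t)$ equals $\phi^\top\bar b_K$. The map $\mathcal R_i$ is linear in the responses.

The strata are determined by random *probes*. A probe follows the error recursion of the predictor, without noise and from a Gaussian start. Where the probes are small, the initial error has been forgotten. Regressing separately on their level sets keeps large errors from spreading to points that are already predicted well.

> **Algorithm 1: SGD with stratified imputation**
>
> **Input:** $m$, $T$. Set $f_0=0$. Draw $t_1,\dots,t_k$ independently and uniformly from $\{1,\dots,T_0\}$. For $0\le u<B$ and $1\le r\le m$, draw $g^{u,r}\sim\mathcal N(0,I_d)$ and set $h_0^{u,r}=\phi^\top g^{u,r}$.
>
> **for** $i=0$ **to** $B-1$ **do**
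>
> 1. Define $\hat s_i=m^{-1}\sum_r(h_i^{i,r})^2$ and $c_i=I\{\hat s_i\le\tau\}$.
> 2. Let $q_i(z)$ be the largest element of $\{\tau(1+1/m)^j:0\le j\le3B\}$ that is at most $\tau+\hat s_i(z)$. The strata are the level sets of $q_i$.
> 3. During block $i$, compute
> $$f_{i+1}=\mathcal R_i\big(\delta_tY_t+(1-\delta_t)f_i(Z_t)\big),\qquad h_{i+1}^{u,r}=\mathcal R_i\big((1-\delta_t)h_i^{u,r}(Z_t)\big)\quad(u>i).$$
>
> **end**
>
> *Version I.* Set $w_l=2c_{i(t_l)}$ for $l\le k$, and $S=0$.
>
> *Version II.* Set $w_l=2\pi_{t_l}c_{i(t_l)}$ for $l\le k$, using the rules saved at rounds $t_l$. Let $S$ be the running sum
> $$S=\frac1{T_0}\sum_{t\le T_0}c_{i(t)}(W_t)\,\phi_t\big(Y_t-f_{i(t)}(W_t)\big).$$
>
> Set $b=0$.
>
> **for** $t=T_0+1$ **to** $T$ **do**
>
> Draw $l$ uniformly from $\{1,\dots,k\}$ and update
> $$b\leftarrow b-\frac1{dB^5}\Big[w_l(Z_t)\phi(Z_t)\big(\phi(Z_t)^\top b-f_{i(t_l)}(Z_t)\big)-S\Big]. \tag{1.6}$$
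>
> **end**
>
> **Output:** $b$, denoted $\tilde\beta$ in Version I and $\hat\beta$ in Version II.

Each function above is stored as at most $3B+1$ coefficient vectors. From a finished block we retain only $f_i$ and the $m$ probes $h_i^{i,r}$. The stratum of a point $z$ is found by evaluating $q_0(z),q_1(z),\dots$ in turn. An average $\bar b_K$ is a weighted sum of increments, so only one stratum is updated at each round.

The algorithm therefore stores $O(mB^2d+B^5)$ numbers and uses $O(mBd)$ amortized operations per round. Version II adds $B^5D$ numbers and $O(D)$ operations. With $m=\lceil\log T\rceil$ and $D=O(d)$, both costs are $d\,\mathrm{polylog}\,T$.

Several ingredients have precedents. Iterated imputation goes back to Healy and Westmacott (1956), and Kim, Paik and Oh (2023) use the features of unchosen actions in a full-matrix bandit estimator. The probes resemble Gaussian sketches of leverage scores (Spielman and Srivastava, 2011) and randomized prior functions (Osband, Aslanides and Cassirer, 2018). Update (1.6) combines distillation of old predictors on new inputs (Li and Hoiem, 2016) with a stored gradient (Johnson and Zhang, 2013). The main new step is the stratification and its analysis in Lemma 2, whose logarithmic potential resembles the objective of Tyler's (1987) scatter estimator.

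## 2 The imputation stage

Assume A1 and A2. We begin with two facts about averaged SGD that need no eigenvalue condition. Part (a) rests on the energy inequality of Hassibi, Sayed and Kailath (1996). Part (b) is a form of the variance bound of Bach and Moulines (2013).

**Lemma 1.** *Let $(U_t,y_t)_{t\le n}$ be adapted to a filtration. Suppose the $U_t$ are identically distributed and independent of the past, with $|U_t|^2\le d$ and $\mathbb EU_tU_t^\top=\Sigma$. For a fixed $b_0$, let*

$$b_t=b_{t-1}+d^{-1}U_t(y_t-U_t^\top b_{t-1}),\qquad \bar b=\frac1n\sum_{t=0}^{n-1}b_t .$$

*(a) $\mathbb E\,\bar b^\top\Sigma\bar b\le d|b_0|^2/n+n^{-1}\sum_t\mathbb Ey_t^2$.*

*(b) Suppose $b_0=0$ and $\mathbb E(y_sy_t\mid U_1,\dots,U_n)$ is zero for $s\ne t$ and at most one for $s=t$. Then $\mathbb E\,\bar b^\top\Sigma\bar b\le2d/n$.*

*Proof.* (a) With $p_t=U_t^\top b_{t-1}$,

$$d|b_t|^2\le d|b_{t-1}|^2+2p_t(y_t-p_t)+(y_t-p_t)^2=d|b_{t-1}|^2+y_t^2-p_t^2 .$$

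Sum over $t$, use $\mathbb Ep_t^2=\mathbb E\,b_{t-1}^\top\Sigma b_{t-1}$, and apply Jensen's inequality.

(b) Put $\gamma=1/d$ and $\Pi_t=I-\gamma U_tU_t^\top$. Fix a unit vector $v$ and let $a=\Sigma^{1/2}v$. Define $u_n=0$ and $u_{t-1}=\gamma a+\Pi_tu_t$. Unrolling the recursion for $b_t$ gives

$$a^\top\bar b=\frac1n\sum_{t=1}^ny_t\,U_t^\top u_t .$$

Since $|\Pi_tu|^2\le|u|^2-\gamma(U_t^\top u)^2$, we have

$$|u_{t-1}|^2=|\Pi_tu_t|^2+2\gamma a^\top u_{t-1}-\gamma^2|a|^2\le|u_t|^2-\gamma(U_t^\top u_t)^2+2\gamma a^\top u_{t-1}.$$

The vector $u_t$ is independent of $U_t$, so

$$a^\top\mathbb Eu_{t-1}=v^\top\big[I-(I-\gamma\Sigma)^{n-t+1}\big]v\le1 .$$

Summing over $t$ yields $\sum_t\mathbb E(U_t^\top u_t)^2\le2n$, and hence $\mathbb E(a^\top\bar b)^2\le2/n$. Now sum over $v$ in an orthonormal basis. ∎

Let $\mathcal G_t$ be generated by $\mathcal F_t$, the coins up to round $t$, and all the $g^{u,r}$. Define

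$$\mathcal T_ih=\mathcal R_i\big((1-\delta_t)h(Z_t)\big),\qquad \bar\pi_i=\frac1n\sum_{t:\,i(t)=i}\pi_t .$$

The strata of block $i$ are $\mathcal G_{in}$-measurable, and $\mathbb P(\delta_t=1\mid\mathcal G_{t-1},Z_t)=\pi_t(Z_t)$. Fix a grid value $q$ and a $\mathcal G_{in}$-measurable function $h$, and let $K=\{q_i=q\}$. Apply Lemma 1(a) given $\mathcal G_{in}$, with $U_t=I\{Z_t\in K\}\phi(Z_t)$ and $y_t=I\{Z_t\in K\}(1-\delta_t)h(Z_t)$. This gives

$$\mathbb E\int_{\{q_i=q\}}(\mathcal T_ih)^2\le\mathbb E\int_{\{q_i=q\}}(1-\bar\pi_i)h^2. \tag{2.1}$$

The inequality has no error term, and it holds however $\pi_t$ varies within the block.

For the analysis only, define $\psi_0=\phi$ and $\psi_{i+1}=\mathcal T_i\psi_i$ coordinatewise, and put $s_i=|\psi_i|^2$. By linearity, $h_i^{u,r}=\psi_i^\top g^{u,r}$. The function $\psi_i$ depends only on the log, the coins and the vectors $g^{u,r}$ with $u<i$. Conditionally on these, for every $z$,

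$$\hat s_i(z)\overset d=s_i(z)V,\qquad V\sim\chi^2_m/m. \tag{2.2}$$

Summing (2.1) over coordinates and strata also gives $\mathbb E\int s_i\le d$.

Call $z$ *certified* in block $i$ if $c_i(z)=1$. The next lemma says that every policy spends most of its time at certified points.

**Lemma 2.** $\displaystyle\frac1B\sum_{i=0}^{B-1}\mathbb E\int\bar\pi_i(1-c_i)\le\frac{38}m .$

*Proof.* Let $\Phi_i=\mathbb E\int\log(\tau+s_i)$. Then $\Phi_0-\Phi_B\le\log(1+T)$. By concavity,

$$\log(\tau+s_{i+1})\le\log q_i+\frac{\tau+s_{i+1}}{q_i}-1 .$$

Because $q_i$ is constant on each stratum, (2.1) gives $\mathbb E\int s_{i+1}/q_i\le\mathbb E\int(1-\bar\pi_i)s_i/q_i$. Writing $y=(\tau+s_i)/q_i$ and $\varphi(y)=y-1-\log y$, we obtain

$$\mathbb E\int\frac{\bar\pi_is_i}{q_i}\le\Phi_i-\Phi_{i+1}+\mathbb E\int\varphi(y). \tag{2.3}$$

To bound the last term, put $y_0=(\tau+s_i)/(\tau+\hat s_i)$. Since $\log(1+1/m)\ge2/(3m)$, the largest grid value is at least $\tau(1+T)^2\ge m(\tau+d)$. Therefore

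$$y_0\le y\le\Big(1+\frac1m\Big)y_0+\frac{\tau+s_i}{m(\tau+d)} .$$

In the notation of (2.2), $y_0$ lies between $1$ and $1/V$. Also $\mathbb EV^{-1}=m/(m-2)\le2$ and $\mathbb E\log V\le0$. Thus

$$\mathbb E\int y_0\le3,\qquad \mathbb E\int\varphi(y_0)\le\mathbb E\varphi(1/V)\le\frac2{m-2}\le\frac4m .$$

Since $\varphi(y)\le\varphi(y_0)+y-y_0$ and $\mathbb E\int s_i\le d$, it follows that $\mathbb E\int\varphi(y)\le8/m$.

Finally, if $\tau<\hat s_i\le2s_i$, then $q_i\le\tau+\hat s_i\le4s_i$. Hence

$$1-c_i\le I\{\hat s_i>2s_i\}+\frac{4s_i}{q_i}.$$

Chebyshev's inequality gives $\mathbb P(V>2)\le2/m$. Together with (2.3),

$$\mathbb E\int\bar\pi_i(1-c_i)\le\frac{34}m+4(\Phi_i-\Phi_{i+1}).$$

Average over $i$ and use $B\ge m\log(1+T)$. ∎

The predictions at certified points are accurate. Write $e_i=f_i-\mu$.

**Lemma 3.** *For $0\le i<B$, $\ \mathbb E\int c_ie_i^2\le100B^4d/T$.*

*Proof.* The imputed response equals $\mu(Z_t)+\delta_t\xi_t+(1-\delta_t)e_i(Z_t)$. Put $\nu_i=e_i+\psi_i^\top\beta_0$. Then $\nu_0=0$ and

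$$\nu_{i+1}=\mathcal T_i\nu_i+\big[\mathcal R_i(\mu(Z_t))-\mu\big]+\mathcal R_i(\delta_t\xi_t).$$

We bound the three terms in the norm $\|h\|_*=(\mathbb E\int h^2)^{1/2}$. By (2.1), $\|\mathcal T_i\nu_i\|_*\le\|\nu_i\|_*$.

For the second term, $b-\beta_0$ follows (1.5) with zero responses from the initial value $-\beta_0$. Lemma 1(a) bounds its squared norm by $d/n$ per stratum.

For the third term, the later contexts and the estimator's draws are jointly independent of $\mathcal F_t$. So $\xi_t$ has mean zero and variance at most one given $\mathcal G_{t-1}$, $W_t$ and all the $Z_s$ of the block. Lemma 1(b), applied given $\mathcal G_{in}$, gives $2d/n$ per stratum.

There are at most $4B$ strata. By the triangle inequality and (1.4),

$$\|\nu_i\|_*^2\le B^2(1+\sqrt2)^2\,\frac{4Bd}n\le\frac{48B^4d}T .$$

By (2.2),

$$\mathbb E\int c_i(\psi_i^\top\beta_0)^2\le\mathbb E\int c_is_i\le\tau\,\mathbb EV^{-1}\le\frac{2d}T .$$

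The claim follows from $e_i^2\le2\nu_i^2+2(\psi_i^\top\beta_0)^2$. ∎

## 3 The replay stage

The last rounds apply the saved predictors to fresh contexts. For a function $w$, let $H[w]=\int w\phi\phi^\top$. By A1 and the Cauchy–Schwarz inequality,

$$\|H[w]\|^2\le\int w^2. \tag{3.1}$$

The Hessian of $L_T$ is $\bar H=H[\bar w]$, where $\bar w=2T^{-1}\sum_{t\le T}\pi_t$. For either version of the algorithm, define

$$\hat H=\frac1k\sum_{l}H[w_l],\qquad \hat a=\frac1k\sum_l\int w_le_{i(t_l)}\phi,\qquad \hat{\mathcal E}=\frac1k\sum_l\int w_le_{i(t_l)}^2 .$$

Marking the versions by superscripts, we have $\hat H^{\rm II}\preceq\hat H^{\rm I}\preceq2I$. In both versions Lemma 3 gives

$$\mathbb E\hat{\mathcal E}\le200B^4d/T. \tag{3.2}$$

**Lemma 4.** *$\mathbb E\|G-\bar H\|^2\le C/m$ and $\mathbb E\|\hat H^{\rm II}-G\|^2\le C/m$.*

*Proof.* We use the matrix Freedman inequality (Tropp, 2011). For a symmetric $d\times d$ martingale $M$ started at zero, with increments of norm at most $R$ and predictable quadratic variation of norm at most $V_0$, it states that

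$$\mathbb P(\|M\|\ge x)\le2d\exp\Big(-\frac{x^2/2}{V_0+Rx/3}\Big).$$

It applies to $T(G-\bar H)$ with $R=d$ and $V_0=2dT$. Integrating the tail gives

$$\mathbb E\|G-\bar H\|^2\le C\Big[\frac{d\log2d}T+\Big(\frac{d\log2d}T\Big)^2\Big]\le\frac Cm .$$

Now let $\hat w=k^{-1}\sum_lw_l$ in Version II. Its mean given $\mathcal G_T$ is $w^c=2B^{-1}\sum_i\bar\pi_ic_i$. Also put $w^0=2B^{-1}\sum_i\bar\pi_i$. All these functions take values in $[0,2]$. Independence of the $t_l$, Lemma 2 and (1.4) give, respectively,

$$\mathbb E\int(\hat w-w^c)^2\le\frac4k,\qquad \mathbb E\int(w^c-w^0)^2\le\frac{152}m,\qquad |w^0-\bar w|\le\frac4m .$$

By (3.1), $\mathbb E\|\hat H^{\rm II}-\bar H\|^2\le C/m$. ∎

Fix $\lambda\in(0,1]$ and set

$$\Lambda=\{G\succeq\lambda I\},\qquad \Omega=\{\hat H^{\rm II}\succeq\lambda I/2\}.$$

The matrix $\hat H^{\rm II}$ is well defined for the analysis even when A3 fails. Lemma 4 gives

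$$\mathbb P(\Lambda\setminus\Omega)\le\frac C{m\lambda^2}. \tag{3.3}$$

The event $\Omega$ belongs to $\mathcal H=\sigma(\mathcal G_{T_0},t_1,\dots,t_k)$. On $\Omega$, define

$$b^*=\beta_0+\hat H^{-1}(S+\hat a). \tag{3.4}$$

**Lemma 5.** *Suppose $m\lambda^2\ge8$. On $\Omega$, the output $b$ of either version satisfies*

$$\mathbb E\big(|b-b^*|^2\mid\mathcal H\big)\le\frac C{\lambda B^5}\Big(|b^*-\beta_0|^2+\hat{\mathcal E}+\frac1T\Big).$$

*Proof.* Condition on $\mathcal H$. The pairs $(Z_t,l)$ used in (1.6) are then i.i.d. Put $\gamma=1/(dB^5)$ and $\Delta=b-b^*$. One update reads

$$\Delta'=\Delta-\gamma\big(w_l\phi\phi^\top\Delta+N\big),\qquad N=w_l\phi\big(\phi^\top b^*-f_{i(t_l)}\big)-S,$$

with all functions evaluated at $Z_t$. By (3.4), $\mathbb EN=0$. Since $w_l\le2$, $|\phi|^2\le d$ and $\hat H\preceq 2I$,

$$\mathbb E|N|^2\le8d\big(|b^*-\beta_0|^2+\hat{\mathcal E}\big).$$

For a given $\Delta$ we also have $\mathbb E|w_l\phi\phi^\top\Delta|^2\le2d\,\Delta^\top\hat H\Delta$. As $4d\gamma\le1$,

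$$\begin{aligned}\mathbb E(|\Delta'|^2\mid\Delta)&\le|\Delta|^2-(2\gamma-4d\gamma^2)\Delta^\top\hat H\Delta+2\gamma^2\mathbb E|N|^2\\&\le(1-\gamma\lambda/2)|\Delta|^2+2\gamma^2\mathbb E|N|^2 .\end{aligned}$$

There are at least $n$ updates, and $\gamma\lambda n/2\ge\lambda B^2/4\ge2\log T$. The final mean squared error is therefore at most

$$\frac{|b^*|^2}{T^2}+\frac{32}{\lambda B^5}\big(|b^*-\beta_0|^2+\hat{\mathcal E}\big).$$

Now use $|b^*|^2\le2+2|b^*-\beta_0|^2$ and $T\ge B^5$. ∎

We can now treat Version I, which uses neither the propensities nor any description of the policy.

**Theorem 1.** *Assume A1, A2, $m\ge4$ and $T\ge dB^8$. For every policy, every $\lambda\in(0,1]$ and every $x>0$,*

$$\mathbb P\Big(G\succeq\lambda I,\ \ |\tilde\beta-\beta_0|^2>x\,B^4\frac dT\Big)\le\frac C{m\lambda^2}+\frac C{x\lambda}.$$

*Proof.* We may assume $m\lambda^2\ge8$, since otherwise the bound is trivial. By the Cauchy–Schwarz inequality, $(v^\top\hat a)^2\le(v^\top\hat Hv)\,\hat{\mathcal E}$ for every $v$. Here $S=0$, so on $\Omega$ we may take $v=\hat H^{-1}\hat a=b^*-\beta_0$. This gives $|b^*-\beta_0|^2\le2\hat{\mathcal E}/\lambda$. By Lemma 5 and (3.2),

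$$\mathbb E\big[|\tilde\beta-\beta_0|^2I_\Omega\big]\le\frac{CB^4d}{\lambda T}.$$

Apply Markov's inequality and (3.3). ∎

Version II removes the logarithmic factors. Its distance from least squares is of smaller order than the statistical error $\sqrt{d/T}$.

**Theorem 2.** *Assume A1–A3, $m\ge4$ and $T\ge dB^8$. For every policy and all $\lambda,\eta\in(0,1]$,*

$$\mathbb P\Big(G\succeq\lambda I,\ \ |\hat\beta-\hat\beta^{\rm LS}|>\eta\sqrt{\frac dT}\Big)\le\frac C{\eta\lambda^2\sqrt m}.$$

*Proof.* Again assume $m\lambda^2\ge8$. Let $\zeta=T^{-1}\sum_{t\le T}\phi_t\xi_t$. Then $\mathbb E|\zeta|^2\le d/T$, and $\hat\beta^{\rm LS}=\beta_0+G^{-1}\zeta$ on $\Lambda$. We first show that $\rho=S+\hat a-\zeta$ satisfies

$$\mathbb E|\rho|^2\le\frac{Cd}{mT}. \tag{3.5}$$

For $t\le T_0$ put

$$\chi_t=c_{i(t)}(W_t),\qquad a_t=\int2\pi_tc_{i(t)}e_{i(t)}\phi ,$$

and let $\chi_t=0$ for $t>T_0$. Then $\rho=\rho_1+\rho_2+\rho_3$, where

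$$\begin{aligned}
\rho_1&=\sum_{t\le T}\Big(\frac{\chi_t}{T_0}-\frac1T\Big)\phi_t\xi_t,\\
\rho_2&=\frac1{T_0}\sum_{t\le T_0}\big[a_t-\chi_te_{i(t)}(W_t)\phi_t\big],\\
\rho_3&=\frac1k\sum_{l\le k}a_{t_l}-\frac1{T_0}\sum_{t\le T_0}a_t .
\end{aligned}$$

Both $\rho_1$ and $\rho_2$ are sums of martingale differences for $(\mathcal G_t)$. By Lemma 2 and (1.4), the expected number of rounds with $\chi_t=0$ is at most $78T/m$. Hence

$$\mathbb E|\rho_1|^2\le d\Big[T_0\Big(\frac1{T_0}-\frac1T\Big)^2+\frac{78}{mT}\Big]\le\frac{Cd}{mT}.$$

By Lemma 3 and $T\ge dB^8$,

$$\mathbb E|\rho_2|^2\le\frac{2d}{T_0}\cdot\frac{100B^4d}T\le\frac{Cd}{mT}.$$

Given $\mathcal G_T$, the term $\rho_3$ is a centered average of $k$ independent vectors. Since $\int(v^\top\phi)^2\le1$ for unit $v$, we have $|a_t|^2\le4\int c_{i(t)}e_{i(t)}^2$. Thus

$$\mathbb E|\rho_3|^2\le\frac{400B^4d}{kT}\le\frac{Cd}{mT},$$

which proves (3.5).

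On $\Omega$ we have $b^*-\beta_0=\hat H^{-1}(\zeta+\rho)$. Lemma 5, (3.2) and (3.5) give

$$\mathbb E\big[|\hat\beta-b^*|^2I_\Omega\big]\le\frac C{\lambda B^5}\Big(\frac d{\lambda^2T}+\frac{B^4d}T\Big)\le\frac{Cd}{\lambda^3mT}. \tag{3.6}$$

On $\Lambda\cap\Omega$ we have $b^*-\hat\beta^{\rm LS}=\hat H^{-1}\rho+\hat H^{-1}(G-\hat H)G^{-1}\zeta$, so

$$|\hat\beta-\hat\beta^{\rm LS}|\le|\hat\beta-b^*|+\frac2\lambda|\rho|+\frac2{\lambda^2}\|G-\hat H\|\,|\zeta|. \tag{3.7}$$

By (3.5), (3.6), Lemma 4 and the Cauchy–Schwarz inequality, the expectation of (3.7) over $\Lambda\cap\Omega$ is at most $C\lambda^{-2}\sqrt{d/(mT)}$. Apply Markov's inequality and (3.3). ∎

**Remark on precision.** The theorems are stated for exact arithmetic, but $O(B\log T)$ bits per stored number suffice. Every threshold compared with $\hat s_i$ is at least $\tau/m\ge T^{-2}$, and $\log V$ has density at most $C\sqrt m$. By (2.2) and a union bound, with probability $1-O(1/T)$ no evaluated $\hat s_i$ lies within $T^{-10}$ of a threshold, and no reward or Gaussian draw exceeds $T^2$ in size. Each SGD step is nonexpansive in $b$, so one block multiplies magnitudes and rounding errors by at most a fixed power of $T$. On this event, by induction over blocks, the rounded run makes the same comparisons as the exact run, and the two outputs differ by at most $T^{-10}$.

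## 4 Plugin estimators

The usual standard errors also require a $d\times d$ matrix. We avoid it by simulation, in the spirit of the online bootstrap of Fang, Xu and Yang (2018).

Run $m$ further copies of Version II on the same contexts and actions, replacing the rewards by independent $\mathcal N(0,1)$ variables. All copies share the coins, probes and sampled indices, so they share the strata and $\hat H$. The orders of storage and time are unchanged. Call the outputs $\hat\beta^{(1)},\dots,\hat\beta^{(m)}$, and define

$$\hat\sigma^2=\frac1{T_0}\sum_{t\le T_0}\chi_t\big(Y_t-f_{i(t)}(W_t)\big)^2,\qquad \widehat{\rm se}(v)^2=\frac{\hat\sigma^2}m\sum_{r=1}^m\big(v^\top\hat\beta^{(r)}\big)^2 .$$

Now let $T\to\infty$. The dimension, the model and the policy may depend on $T$.

**A4.** *For constants $\sigma>0$ and $\kappa$, we have $\mathbb E(\xi_t^2\mid\mathcal F_{t-1},W_t)=\sigma^2$ and $\mathbb E(\xi_t^4\mid\mathcal F_{t-1},W_t)\le\kappa$. The contrast $v$ is a unit vector, independent of the log and the algorithm, with $\mathbb Evv^\top\preceq\kappa I/d$.*

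When $d$ is fixed, every fixed unit vector qualifies. When $d$ grows, a uniformly chosen coordinate vector qualifies, and the conclusion below concerns average coverage over coordinates.

**Theorem 3.** *Assume A1–A4, $m\to\infty$, $T\ge dB^8$, and $\mathbb P(G\succeq\lambda I)\to1$ for a fixed $\lambda>0$. Put ${\rm se}(v)^2=\sigma^2v^\top G^{-1}v/T$. Then*

$$\frac{v^\top(\hat\beta-\hat\beta^{\rm LS})}{{\rm se}(v)}\xrightarrow p0,\qquad \frac{\widehat{\rm se}(v)}{{\rm se}(v)}\xrightarrow p1 .$$

*If also $\|G-\Gamma_T\|\xrightarrow p0$ for some nonrandom symmetric matrices $\Gamma_T$, then*

$$\frac{v^\top(\hat\beta-\beta_0)}{\widehat{\rm se}(v)}\xrightarrow d\mathcal N(0,1).$$

*Proof.* By Lemma 4 and $\bar H\preceq2I$, we have $\lambda I\preceq G\preceq3I$ with probability tending to one. So ${\rm se}(v)$ is of exact order $T^{-1/2}$. For any random vector $\Delta$ independent of $v$,

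$$\mathbb E\big[(v^\top\Delta)^2\mid\Delta\big]\le\kappa|\Delta|^2/d. \tag{4.1}$$

The first limit follows from Theorem 2 and (4.1).

Each simulated log satisfies A1–A3 with parameter zero, for the filtration that contains both the real and the simulated rewards. Let $\hat\beta^{{\rm LS},r}$ be its least squares estimator. Bounds (3.5)–(3.7) hold for each copy, with the same $G$, $\hat H$ and $\Omega$. Squaring (3.7), averaging over copies and applying Markov's inequality to each average gives

$$\frac1m\sum_r\big|\hat\beta^{(r)}-\hat\beta^{{\rm LS},r}\big|^2=O_p\Big(\frac d{mT}\Big).$$

By (4.1), the corresponding average of squared contrasts is $o_p(1/T)$. Given the real log, the $\hat\beta^{{\rm LS},r}$ are independent $\mathcal N(0,G^{-1}/T)$ vectors. The triangle inequality in $\mathbb R^m$ now gives

$$\frac{m^{-1}\sum_r(v^\top\hat\beta^{(r)})^2}{v^\top G^{-1}v/T}\xrightarrow p1 .$$

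Lemma 2, A4 and Lemma 3 show, respectively, that

$$\frac1{T_0}\sum_{t\le T_0}\chi_t\xrightarrow p1,\qquad \frac1{T_0}\sum_{t\le T_0}\chi_t(\xi_t^2-\sigma^2)\xrightarrow p0,\qquad \frac1{T_0}\sum_{t\le T_0}\chi_te_{i(t)}(W_t)^2\xrightarrow p0 .$$

Hence $\hat\sigma^2\xrightarrow p\sigma^2$, which proves the second limit.

Under the last assumption, the eigenvalues of $\Gamma_T$ eventually lie in $[\lambda/2,4]$, and $|(G^{-1}-\Gamma_T^{-1})\zeta|=o_p(\sqrt{d/T})$. Put $u=\Gamma_T^{-1}v$. By (4.1),

$$v^\top(\hat\beta^{\rm LS}-\beta_0)=u^\top\zeta+o_p(T^{-1/2}).$$

Include $v$ in the initial $\sigma$-field. Then $\sqrt T\,u^\top\zeta$ is a sum of martingale differences. Their conditional variances add up to

$$\sigma^2u^\top\bar Hu=\sigma^2v^\top\Gamma_T^{-1}v+o_p(1),$$

and their conditional fourth moments add up to at most $2\kappa|u|^4/T$. Divide by $\sigma(v^\top\Gamma_T^{-1}v)^{1/2}$ and apply the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1). ∎

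The extra condition for normality concerns only the time average of the design. The rules $\pi_t$ themselves may oscillate forever.

## 5 Examples

**Example 1: $\varepsilon$-greedy decisions.** The rule in Chen (2019) is determined by the current averaged iterate and by $\varepsilon_t$. So A3 holds with $D=d+1$. The same is true of any $\varepsilon$-greedy or softmax rule based on a linear score, however its coefficients are updated and even if $\varepsilon_t=0$. The bound in Theorem 2 involves the exploration rate only through $\lambda$. For a rule with a long description, such as one containing a covariance matrix, Theorem 1 still applies with no added storage.

**Example 2: Staged rollout.** Let $d=2p$ and $\phi(x,a)=ax$, with standard normal noise and $T$ even. Let $\mathcal Q$ be the set of $p\times p$ matrices with entries $\pm p^{-1/2}$ and operator norm at most 3. Fix $Q\in\mathcal Q$. With $\epsilon$ uniform on $\{\pm1\}^p$, a context is equally likely to be

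$$X=\tfrac15(\epsilon,Q\epsilon)\quad\text{(type 1)}\qquad\text{or}\qquad X=\tfrac15(0,\epsilon)\quad\text{(type 2)}.$$

Action 1 is given to exactly the type 1 contexts in the first half of the experiment, and to exactly the type 2 contexts in the second half. For a coordinate vector $\mathbf u_j$ of $\mathbb R^p$, let

$$\beta_0=2^{-1/2}(-Q^\top\mathbf u_j,\ \mathbf u_j).$$

Conditions A1–A3 hold. Indeed $|X|^2\le10p/25$, the fourth moments are at most $3(10/25)^2$, and the rule only checks whether the first coordinate of $X$ is zero. For $v=(v_1,v_2)$,

$$v^\top\bar Hv=\frac{|v_1+Q^\top v_2|^2+|v_2|^2}{100}\ge\frac{|v|^2}{1100}.$$

By Lemma 4, $G\succeq I/2200$ with probability at least $1-C/m$. So Theorems 1 and 2 apply with a constant $\lambda$.

Weighted SGD fails on this log. Type 1 contexts have mean reward zero, so the first half has the same law under $\beta_0$ and $-\beta_0$. All later gradients vanish in the first $p$ coordinates. Those coordinates of any iterate, or of any fixed average of iterates, therefore have the same law under both parameters, although their targets are $\sqrt2$ apart.

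The failure extends to every small-memory method that ignores the features of the unchosen action. The following is a well-conditioned variant of the lower bound of Dagan, Kur and Shamir (2019).

**Proposition 1.** *Consider a randomized estimator that receives only $(A_t,\phi_t,Y_t)$ at round $t$ and keeps $M$ bits between rounds. Suppose it is within $1/4$ of $\beta_0$ with probability at least $2/3$, for every $Q$ and $j$ in Example 2. Then $M\ge d^2/16$ for all sufficiently large even $d$, whatever the horizon.*

*The same bound holds for estimators that see all the data, if the contexts are of type 1 in the first half and of type 2 in the second.*

*Proof.* The norm of a uniformly random matrix with entries $\pm p^{-1/2}$ tends to 2 in probability (Yin, Bai and Krishnaiah, 1988). So $|\mathcal Q|\ge2^{p^2-1}$ for large $p$. Draw $Q$ uniformly from $\mathcal Q$.

Let $\Xi$ consist of the estimator's random tape and its state at time $T/2$. In both settings, the law of $(Q,\Xi)$ does not depend on $j$, and the input in the second half is independent of $(Q,\Xi)$.

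An estimate within $1/4$ of $\beta_0$ determines the signs in row $j$ of $Q$ with at most $p/8$ errors. Let $h_2$ be the binary entropy function. By Fano's inequality, the entropy of row $j$ given $\Xi$ is at most

$$1+\tfrac23h_2(1/8)\,p+\tfrac13p\le1+0.7p$$

bits. Summing over rows gives $p^2-1-M\le p+0.7p^2$. Hence $M\ge p^2/4$ for large $p$. ∎

### 5.1 The definition of $L(\beta)$ revisited

For linear rewards and i.i.d. contexts, SGD can use the time-averaged objective (1.3), and its limit need not exist. The current observation does not give an unbiased gradient of that objective. A past rule drawn at random and applied to a fresh context does give an unbiased sample of its Hessian over the past rounds. Lemmas 2 and 3 make the predictions accurate enough that polylogarithmically many past rules suffice.

The results have several limits.

- The proofs use a correctly specified linear model and do not cover logistic rewards.
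- The storage needed for a given accuracy grows polynomially in $1/\lambda$, so there is no saving when some direction is sampled very rarely.
- The powers of $\log T$ are large, and the method improves on $d^2$ storage only when $d$ exceeds them.
- For growing $d$, Theorem 3 does not cover every fixed contrast.
- I do not know whether the logarithmic factors in Theorem 1 can be removed without A3.

## References

Bach, F. and Moulines, E. (2013). Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. *NeurIPS*.

Chang, X., Chen, X., Lai, Z., Li, H., Liu, Z. and Zhang, Y. (2022). Online statistical inference for contextual bandits via stochastic gradient descent. arXiv:2212.14883.

Chen, H. (2019). ODM with SGD. Note.

Chen, H., Lu, W. and Song, R. (2021). Statistical inference for online decision making via stochastic gradient descent. *JASA*. arXiv:2010.07341.

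Dagan, Y., Kur, G. and Shamir, O. (2019). Space lower bounds for linear prediction in the streaming model. *COLT*. arXiv:1902.03498.

Fang, Y., Xu, J. and Yang, L. (2018). Online bootstrap confidence intervals for the stochastic gradient descent estimator. *JMLR*.

Guo, Y. and Xu, Z. (2025). Statistical inference for misspecified contextual bandits. arXiv:2509.06287.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Hassibi, B., Sayed, A. H. and Kailath, T. (1996). $H^\infty$ optimality of the LMS algorithm. *IEEE Transactions on Signal Processing*.

Healy, M. and Westmacott, M. (1956). Missing values in experiments analysed on automatic computers. *Applied Statistics*.

Johnson, R. and Zhang, T. (2013). Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*.

Kim, W., Paik, M. C. and Oh, M. (2023). Squeeze all: novel estimator and self-normalized bound for linear contextual bandits. *AISTATS*. arXiv:2206.05404.

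Lai, T. L. and Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics*.

Li, Z. and Hoiem, D. (2016). Learning without forgetting. *ECCV*.

Osband, I., Aslanides, J. and Cassirer, A. (2018). Randomized prior functions for deep reinforcement learning. *NeurIPS*.

Polyak, B. T. and Juditsky, A. B. (1992). Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization*.

Shen, Y., Zhang, Y. and Zhou, W.-X. (2026). SGD with dependent data: optimal estimation, regret, and inference. arXiv:2601.01371.

Spielman, D. A. and Srivastava, N. (2011). Graph sparsification by effective resistances. *SIAM Journal on Computing*.

Tropp, J. A. (2011). Freedman's inequality for matrix martingales. *Electronic Communications in Probability*.

Tyler, D. E. (1987). A distribution-free M-estimator of multivariate scatter. *Annals of Statistics*.

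Yin, Y. Q., Bai, Z. D. and Krishnaiah, P. R. (1988). On the limit of the largest eigenvalue of the large dimensional sample covariance matrix. *Probability Theory and Related Fields*.
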